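# Shortest Packets for Decentralized Periodic Control with a Prescribed $\mathcal L_2$-Gain, with and without Threshold Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous decentralized periodic event-triggered control (ADPETC) [1] guarantees an $\mathcal L_2$-gain for a performance output that vanishes on a dead zone. Its packets are bounded by $\log_2\Lambda+O(1)$ bits, where $\Lambda$ is the ratio of the largest disturbance to the radius of the dead zone. We determine, up to an additive constant, the shortest packets with which any deterministic implementation can give such a guarantee. The plant is linear and controllable from the disturbance, its measurements are linearly independent, and its state and held input are observable from the performance output. For all but countably many gains between the optimal and the open-loop gain, sensors that only transmit need $\frac1d\log_2\log_2\Lambda+O(1)$ bits. Here $d-1$ is the longest delay, in sampling periods, with which a linear controller attains the gain. Sensors that also hear an unrestricted broadcast from the controller need $\frac1N\log_2\log_2\Lambda+O(1)$ bits, where the integer $N\ge d$ is determined by the tolerable delays of the individual sensors. An example shows that $N/d$ can grow linearly with the number of sensors.

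## 1. Introduction

When a control loop is closed over a wireless network, each node is usually given a slot of fixed size in every sampling period. The slot must hold the longest packet that the node may ever send. It is therefore important to know how short the packets can be for a given level of disturbance attenuation. It is also important to know whether battery-powered sensors gain anything by keeping their receivers on.

Three earlier works are closest to this one. In [1], Fu and Mazo introduce ADPETC, in which sensors send integer multiples of a threshold set by the controller. They prove an $\mathcal L_2$-gain for an output that is zero near the origin, and bound the transmitted integers by a quantity proportional to the dynamic range $\Lambda$. In [2], Martins shows that finite alphabets cannot give an unstable plant a finite gain without some such relaxation, and that logarithmic precision is needed. In [3], Malik, Kostina and Hassibi study plants without disturbances whose initial state lies in an annulus. For scalar plants they prove a lower bound that is doubly logarithmic in the ratio of the radii, provided that the gain is too small for the first input to be zero. They leave open the tightness of their bounds at moderate rates, a converse for vector plants, and the case of disturbances. The order $\log\log\Lambda$ is also what truncating a logarithmic quantizer [4], [5] suggests. Packets of fixed length suffice if nonlinear gains are accepted [6], [7].

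We find the exact coefficient of $\log_2\log_2\Lambda$ for multivariable output feedback with disturbances, under Assumption 1 below and outside a countable set of gains. The coefficient is the reciprocal of an integer. The reason is that the order of magnitude of a sudden disturbance takes $\log_2\log_2\Lambda$ bits to describe, and the actuators cannot respond until they know it. A short packet therefore has the same effect as a delay.

Compared with [1], the packets are exponentially shorter, and they are optimal up to an additive constant. Compared with [2] and [3], the lower bound is matched also at gains for which the controller can afford to wait, and it accounts for decentralization. Sensors that only transmit cannot share the description of the magnitude. Sensors that hear the controller can share it, except in the last period before the input must respond.

Several tools are classical. Lemma 4 is the completion of squares of $H_\infty$ control [8], which we prove in the form needed here. Lemma 5 is a delay criterion of the kind studied in [9], obtained by the isometry argument of interpolation theory [10]. The truncated Lyapunov function comes from [1]. Rectangle arguments and residue fingerprints come from communication complexity [11], and processing the leading digit first comes from on-line arithmetic [12].

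## 2. Preliminaries and problem definition

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the $\mathcal L_2$ norm. Further, $|x|_X^2:=x^{\mathrm T}Xx$, $a^+:=\max\{a,0\}$, and $\mathbb N$ contains zero. A matrix is Schur if its spectral radius is less than one. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\Lambda$.

Consider the plant
$$\dot\xi_p=A_p\xi_p+B_p\hat v+Ew,\qquad y=C_p\xi_p,\qquad z=\bar C\xi,\qquad \xi:=(\xi_p,\hat v).\tag{1}$$
Each component of $y\in\mathbb R^p$ has its own sensor, and each component of $\hat v\in\mathbb R^{n_v}$ has its own actuator. The input is held between the sampling times $t_k:=kh$. Put $x_k:=\xi_p(t_k)$, $y_k:=y(t_k)$ and $u_k:=\hat v(t_k)$. Let $w_k$ and $z_k$ be the restrictions of $w$ and $z$ to $[t_k,t_{k+1}[$.

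**Assumption 1.** The pair $(A_p,E)$ is controllable, $C_p$ has full row rank, and the pair $\left(\bar C,\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix}\right)$ is observable.

The last condition holds, for instance, if $z$ contains $\hat v$ and an observable output of the plant. It gives
$$|x_k|^2+|u_k|^2\le C(\|z_k\|^2+\|w_k\|^2).\tag{2}$$
By the first condition, a disturbance bounded by $C|f|$ can displace $x_{k+1}$ by any vector $f$.

An *implementation* operates as follows at each $t_k$.

- Sensor $i$ sends one of at most $2^{b_i}$ packets. Silence counts as one of them.
- The controller sends each actuator one of at most $2^{b_v}$ packets, chosen as a function of all sensor packets so far.
- Each actuator sets its input as a function of the packets it has received.

In a *one-way* implementation, a sensor's packet depends only on its own present and past samples. In a *listening* implementation it may also depend on all sensor packets sent before $t_k$. This covers any broadcast from the controller, in particular the global threshold of ADPETC. All maps are deterministic and otherwise arbitrary. They may depend on $k$ and on $\Lambda$.

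Following [1], let $z_{\mathcal A}:=0$ when $\xi\in\mathcal A$, and $z_{\mathcal A}:=z$ otherwise. We normalize the dead zone to $\mathcal A:=\{|\xi|\le1\}$.

**Definition 2.** An implementation has *gain $\gamma$ on the range $\Lambda\ge4$* if there is $\beta\in\mathcal K_\infty$ such that
$$\|z_{\mathcal A}\|\le\beta(|x_0|)+\gamma\|w\|$$
whenever $|x_0|\le\Lambda$, $w\in\mathcal L_2$ and $\|w\|_{\mathcal L_\infty}\le\Lambda$.

**Problem 3.** For fixed $\gamma$, find the shortest packets that allow gain $\gamma$ on the range $\Lambda$, as $\Lambda\to\infty$.

The answer involves $\ell:=\log_2\log_2\Lambda$ and a family of unquantized problems. For $\delta\in\mathbb N^p$, consider the finite-dimensional linear time-invariant controllers in which $u_k$ does not depend on $y_j^i$ for $j>k-\delta_i$. Let $\gamma_\delta$ be the infimum of their $\mathcal L_2$-gains from $w$ to $z$, starting from rest.

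This is the optimal sampled-data $H_\infty$ level when sensor $i$ is delayed by $\delta_i$ periods. Indeed, with a minimal controller the closed loop is reachable from $w$ and observable from $z$, so a finite gain implies internal stability.

The numbers $\gamma_\delta$ are nondecreasing in each $\delta_i$, starting from the delay-free level $\gamma_0$. Their supremum is the open-loop gain $\gamma_{\rm ol}\le\infty$, since a long delay leaves the plant uncontrolled for a long time. For $\gamma_0<\gamma<\gamma_{\rm ol}$ define
$$\begin{aligned}
d(\gamma)&:=\min\{\max\nolimits_i\delta_i:\ \gamma_\delta>\gamma\},\\
N(\gamma)&:=\min\{\nu(\delta):\ \gamma_\delta>\gamma\},\qquad \nu(\delta):=1+\sum\nolimits_i(\delta_i-1)^+.
\end{aligned}\tag{3}$$
Then $1\le d\le N\le p(d-1)+1$.

## 3. Stability and $\mathcal L_2$-gain analysis

Throughout, Assumption 1 holds, $\gamma>\gamma_0$, and $g_k:=\|z_k\|^2-\gamma^2\|w_k\|^2$. We first express the performance through a filter driven by the samples and inputs:
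$$s_k=As_{k-1}+Bu_{k-1}+Lr_k,\qquad C_ps_k=y_k,\qquad q_k=Fs_k+Uu_k.\tag{4}$$
The filter starts from rest, and the middle equation determines the innovation $r_k$. Put $e_k:=x_k-s_k$.

**Lemma 4.** There exist a filter (4) with $C_pL$ and $U$ invertible, matrices $X,Z\succ0$, and matrices $J,\Theta$ with ranges in $\ker C_p$, such that the following hold.

(a) For all inputs and disturbances, $V_k:=|x_k|_X^2+|e_k|_Z^2$ satisfies
$$g_k+V_{k+1}-V_k=|q_k|^2-|r_{k+1}|^2-\pi_k.\tag{5}$$
Here $\pi_k$ lies between two fixed positive multiples of
$$\|w_k-\omega(x_k,u_k,x_{k+1})\|^2+|e_k-Jq_k-\Theta(Lr_{k+1}+e_{k+1})|^2,$$
and $\omega(x,u,x')$ is a disturbance, linear in its arguments, that steers $x$ to $x'$ under the input $u$.

(b) The matrices $\Theta$, $A-BU^{-1}F$ and $A_f:=(I-L(C_pL)^{-1}C_p)A$ are Schur.

(c) For every $x_0$ and $\varepsilon>0$, there are a horizon $j$ and a disturbance such that $\sum_{k<j}g_k\ge|x_0|_X^2-\varepsilon$ for all input sequences.

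Next we describe which delays are tolerable. Let $\mathcal Y_\delta$ be the finite-dimensional space of histories $\mathbf y=(\mathbf y_j)_{j\le0}$ with $\mathbf y_j^i=0$ for $j\le-\delta_i$. These are the histories of which a controller with delays $\delta$ has seen nothing. Feed such a history to (4), from rest and with zero inputs, and set
$$P_\lambda(\mathbf y):=\sum_{j\le0}\lambda^{2|j|}\left(\lambda^2|r_j|^2-|q_j|^2\right),\qquad 0<\lambda\le1 .$$

**Lemma 5.** Let $\delta\in\mathbb N^p$.

(a) For $\mathbf y\in\mathcal Y_\delta$ and $\varepsilon>0$, there are integers $T'>T\ge\max_i\delta_i$ and a bounded disturbance on $[0,t_{T'}]$ with the following property. From $x_0=0$, every input sequence with $u_0=\dots=u_T=0$ gives $y_k=\mathbf y_{k-T}$ for $k\le T$, and $\sum_{k<T'}g_k\ge-P_1(\mathbf y)-\varepsilon$.

(b) If $\gamma>\gamma_\delta$, then $P_1$ is positive definite on $\mathcal Y_\delta$.

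(c) If $P_\lambda\ge0$ on $\mathcal Y_\delta$, then $\gamma\ge\gamma_\delta$. Moreover, there is a matrix $D$ with $|D|\le\lambda$ such that the nominal input $u_k^\circ$ given by
$$\begin{bmatrix}\sigma_k\\q_k^\circ\end{bmatrix}=D\begin{bmatrix}\sigma_{k-1}\\r_k\end{bmatrix},\qquad\sigma_{-1}=0,\qquad u_k^\circ:=U^{-1}(q_k^\circ-Fs_k),\tag{6}$$
regarded as a function of the samples and earlier inputs, does not depend on $y^i_j$ for $j>k-\delta_i$.

As in [1], thresholds lie on a geometric grid with ratio $\mu\in\,]0,1[$ and floor $\eta_{\min}$. For an integer $n$, put $\eta_k(n):=\eta_{\min}\mu^{k-n}$. Define the *levels*
$$\begin{aligned}
n_k^i&:=\min\{n\ge k:\ |y_j^i|\le\eta_j(n)\text{ for all }j\le k\},\qquad 1\le i\le p,\\
n_k^0&:=\min\{n\ge k:\ |u_j|_\infty\le\eta_j(n)\text{ for all }j<k\}.
\end{aligned}$$
Each level is nondecreasing in $k$. Let $n_k:=\max_{0\le i\le p}n_k^i$ and $\eta_k:=\eta_k(n_k)$. Thus $\eta_k$ is a fading maximum of all samples and inputs. No node needs to know it.

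**Lemma 6.** For $\mu,\kappa\in\,]0,1[$ there is $\epsilon>0$ such that, for every $C_0>0$, some $\eta_{\min}>0$ and $C$ have the following property. Suppose that along a solution there are numbers $\Pi_k$ with $\Pi_{-1}=0$ and
$$0\le\Pi_k\le C_0\eta_k^2,\qquad\Pi_k-\Pi_{k-1}\le(1-\kappa)|r_k|^2-|q_k|^2+\epsilon\eta_k^2\tag{7}$$
for $0\le k<T$. Then $\eta_k\le C(1+|x_0|+\|w\|_{\mathcal L_\infty})$ for $k\le T$. If (7) holds for all $k$, then
$$\|z_{\mathcal A}\|\le C|x_0|+\gamma\|w\|,\qquad\text{and}\qquad\operatorname{dist}(\xi(t),\mathcal A)\le Ce^{-t/C}|x_0|\ \text{ when }w=0.\tag{8}$$

We now describe two mechanisms. Both use a large integer $G$, independent of $\Lambda$, and an integer $2\le H\le C\log_2\Lambda$. The proof will show that $k\le n_k\le k+H$.

To send a real number *at level $n$* means to truncate it towards zero to a multiple of $\mu^G\eta_k(n)$, and to transmit the integer factor. The nominal input has the form
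$$u_k^\circ=\sum_{j\ge0}\Phi_jy_{k-j}+\sum_{j\ge1}\Psi_ju_{k-j}.\tag{9}$$
The controller computes $\tilde u_k$ from (9). It uses the true past inputs, the samples decoded from the current packets, and zero for all other samples.

**One-way mechanism.** Given $\delta$ with $\gamma>\gamma_\delta$, choose $\lambda<1$ with $P_\lambda\ge0$ on $\mathcal Y_\delta$. This is possible by Lemma 5(b). Take $D$ from Lemma 5(c), and let $M_i:=\lceil H^{1/(\delta_i+1)}\rceil$. Sensor $i$ and the controller share a register $R_k^i$, with $R_{-1}^i=0$. For this sensor, write $[n]_j:=M_i^j\lfloor n/M_i^j\rfloor$.

1. Let $R^-:=\max\{R_{k-1}^i,k\}$. If $R^-=n_k^i$, put $R_k^i:=R^-$. Otherwise take the largest $j\in\{0,\dots,\delta_i\}$ with $[n_k^i]_j>R^-$, and put $R_k^i:=[n_k^i]_j$. The sensor reports $j$ and the rank of $R_k^i$ among the multiples of $M_i^j$ above $R^-$.
2. The sensor sends $y_{k-j}^i$, $\delta_i\le j<G$, at level $R_k^i$.
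3. The controller sets $R_k:=\max\{n_k^0,R_k^1,\dots,R_k^p\}$. It sends each actuator the change in $R_k$, and its component of $\tilde u_k$ at level $R_k$.

**Listening mechanism.** Given an integer $N\ge1$, take $D=0$. Choose pairwise coprime moduli $M_{i,j}$, $1\le i\le p$, $j\in\mathbb Z/N\mathbb Z$, between $(H+1)^{1/N}$ and $C(H+1)^{1/N}$. Suitable powers of the first $pN$ primes will do.

At $t_k$, sensor $i$ sends the residue of $n_k^i$ modulo $M_{i,k}$. The residues sent by all sensors in the previous $N-1$ periods are called *recent*. The controller has broadcast them, together with a reference level $\bar n_k$, where $\bar n_0=0$.

Call an integer $n$ *$a$-supported* if $|n-\bar n_k|\le a$, or if $n$ is within $a$ of at least $N-1$ recent residues, each in its own modulus.

1. Sensor $i$ also reports the offset of $n_k^i$ from $\bar n_k$, and its least modular offset from each recent residue. Offsets larger than $2G$ in absolute value are replaced by a blank. It sends $y^i_{k-j}$, $0\le j<G$, at level $n_k^i$.
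2. The controller decodes the sensors whose levels are $2G$-supported. It obtains such a level either from $\bar n_k$, or from $N$ congruences by the Chinese remainder theorem. Let $n_k^*$ be the largest of $\bar n_k$ and the decoded levels.
3. If $n_k^*$ is $G$-supported, the controller sends the actuators $n_k^*-k$, and $\tilde u_k$ at level $n_k^*$. It sets $\bar n_{k+1}:=\max\{n_k^*,n_{k+1}^0\}$. Otherwise $u_k:=0$ and $\bar n_{k+1}:=\max\{\bar n_k,k+1\}$.

A sensor thus uses a bounded number of bits to certify that another sensor's long message also describes its own level.

**Theorem 7.** Let Assumption 1 hold and $\gamma>\gamma_0$.

(a) If $\gamma>\gamma_\delta$, then for every $\Lambda\ge4$ the one-way mechanism can be tuned to have gain $\gamma$ on the range $\Lambda$, with
$$b_i\le\frac{\ell}{\delta_i+1}+C,\qquad b_v\le\frac{\ell}{\min_i\delta_i+1}+C.$$

(b) If $\gamma>\gamma_\delta$ for every $\delta$ with $\nu(\delta)<N$, the same holds for the listening mechanism, with $b_i\le\ell/N+C$ and $b_v\le\ell+C$.

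In both cases (8) holds on the range $\Lambda$, with constants independent of $\Lambda$.

**Theorem 8.** Let Assumption 1 hold and $\gamma_0<\gamma<\gamma_\delta$. There is $C$ such that every implementation with gain $\gamma$ on the range $\Lambda$ satisfies:

(a) $\max_i(\delta_ib_i)\ge\ell-C$, if it is one-way;

(b) $\nu(\delta)\max_ib_i\ge\ell-C$;

(c) $b_v\max_i\delta_i\ge\ell-C$.

## 4. Practical considerations

The two theorems give the slot size that a network has to provide.

**Corollary 9.** Let Assumption 1 hold, $\gamma_0<\gamma<\gamma_{\rm ol}$, and $\gamma\ne\gamma_\delta$ for all $\delta\in\mathbb N^p$. Among implementations with gain $\gamma$ on the range $\Lambda$, the least value of $\max_ib_i$ is
$$\frac{\log_2\log_2\Lambda}{d(\gamma)}+O(1)\quad\text{(one-way)},\qquad\frac{\log_2\log_2\Lambda}{N(\gamma)}+O(1)\quad\text{(listening)}.$$
In either class, the least value of $\max\{b_1,\dots,b_p,b_v\}$ is $\ell/d(\gamma)+O(1)$.

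The broadcast therefore shortens the sensors' packets by the asymptotic factor $N/d$. To leading order it brings no saving when $d=1$, or when the actuator links are as restricted as the sensor links.

For one-way sensors, unequal slots are covered as well. Let $b_i=\alpha_i\ell$ with $\alpha_i>0$ and $1/\alpha_i\notin\mathbb N$, leave $b_v$ free, and put $\delta_i:=\lfloor1/\alpha_i\rfloor$. For large $\Lambda$, any fixed gain above $\gamma_\delta$ is attainable, and any fixed gain in $]\gamma_0,\gamma_\delta[$ is not. In this sense link $i$ is equivalent to a delay of $\delta_i$ periods.

These statements are asymptotic. The additive constants depend on the plant, $h$ and $\gamma$. They have not been optimized, and may dominate for ordinary dynamic ranges. The mechanisms also make no attempt to reduce the number of transmissions.

## 5. Numerical example

Consider $\dot\xi_p=\hat v+w$ with $y=z=\xi_p$. Put $\phi:=h/\gamma$ and $\tau:=(2/\phi)\tan(\phi/2)$. Matching coefficients in (5) gives
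$$X=\gamma\sqrt{\tau-1},\qquad A=\frac1{\cos\phi-\sqrt{\tau-1}\,\sin\phi},\qquad f:=|FL|=A\sqrt\tau\,\sin\phi .$$
The denominator vanishes at $\gamma_0\approx0.83h$. The form $P_1$ is nonnegative on $\mathcal Y_1$ exactly when $f\le1$, and on $\mathcal Y_2$ exactly when $f^2+fA\le1$. By Lemma 5, $\gamma_1\approx1.46h$ and $\gamma_2\approx2.09h$.

Now let $p$ sensors measure this integrator with small noise:
$$y^i=\xi_p+\varepsilon\zeta_i,\qquad\dot\zeta_i=-\zeta_i+w^i,\qquad z=(\xi_p,\varepsilon\zeta),$$
where the $w^i$ are further disturbance components. Assumption 1 holds for $\varepsilon>0$. Setting all $w^i=0$ shows that $\gamma_\delta$ is at least the single-sensor level for the delay $\min_i\delta_i$. Using only the least delayed sensor shows that it tends to this level as $\varepsilon\to0$.

For a fixed gain and sufficiently small $\varepsilon$, the shortest sensor packets are therefore as follows, up to $O(1)$.

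| Gain | One-way | Listening |
|---|---|---|
| between $\gamma_0$ and $\gamma_1$ | $\ell$ | $\ell$ |
| between $\gamma_1$ and $\gamma_2$ | $\ell/2$ | $\ell/(p+1)$ |

In the second row $N=p(d-1)+1$, the largest possible value. The additional sensors reduce the leading term only if they listen.

## 6. Conclusion and future work

Under Assumption 1, and outside a countable set of gains, the shortest packets for the dead-zone $\mathcal L_2$-gain of [1] have been found up to an additive constant. Their length is governed by the sensor delays that linear $H_\infty$ control tolerates. The same quantities determine the leading-order value of a broadcast to the sensors. The exceptional gains $\gamma=\gamma_\delta$, listening sensors with unequal slots, and the size of the additive constants remain open.

## Appendix. Proofs

**Proof of Lemma 4.** Take a linear controller $\mathcal K$ with gain less than $\gamma$. Any $x_0$ can be reached from rest in one period, with disturbance energy at most $C|x_0|^2$, before $\mathcal K$ has seen a nonzero sample. Together with (2), this shows that the loop with $\mathcal K$ satisfies, for every $j$,
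$$\sum_{k<j}g_k\le C|x_0|^2-c\sum_{k<j}(\|w_k\|^2+|x_k|^2).\tag{10}$$
Below, $x,u,w,g$ refer to one period and $x'$ is the next state.

*Step 1: the future cost.* Put $X_0:=0$ and
$$|x|_{X_{j+1}}^2:=\min_u\max_w\big(g+|x'|_{X_j}^2\big).$$
Suppose that $X_0,\dots,X_j\succeq0$ are well defined. Playing the successive maximizers secures $\sum_{k<j}g_k\ge|x_0|_{X_j}^2$ against any controller. Hence $X_j\preceq CI$ by (10).

Start the loop with $\mathcal K$ from rest, apply any $w$ for one period, and then play the maximizers. By (10), $g+|x'|_{X_j}^2\le-c\|w\|^2$ at $x=0$, $u=0$. So the maximum over $w$ exists for all $x,u$. It is at least the value at $w=0$, which is at least $c(|x|^2+|u|^2)$ by (2). So the minimum exists and $X_{j+1}\succeq cI$.

The recursion is monotone, so $X_j$ increases to some $X\succ0$. The maximizers and minimizers converge, because the two definiteness bounds are uniform in $j$. Complete the squares in the limit, first in $w$ and then in $u$. Split the square in $w$ by minimizing it over the disturbances that lead to a given $x'$. This yields
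$$g+|x'|_X^2-|x|_X^2=|F_1x+U_1u|^2-|x'-A_1x-B_1u|_\Omega^2-\pi',\tag{11}$$
where $U_1$ is invertible, $\Omega\succ0$, and $\pi'$ is comparable to $\|w-\omega(x,u,x')\|^2$.

In the $j$-period game from $x_0$, consider the trajectory on which all completed squares vanish, and call its disturbance $w^{(j)}$. This trajectory is a stationary point of $\sum_{k<j}g_k$ as a function of the open-loop signals. The sum is convex in the inputs. Hence $w^{(j)}$ secures $|x_0|_{X_j}^2$ against every input sequence, which proves (c).

Applying $w^{(j)}$ to $\mathcal K$ gives $\|w^{(j)}\|\le C|x_0|$ by (10). On the stationary trajectory, $\|z\|^2=|x_0|_{X_j}^2+\gamma^2\|w^{(j)}\|^2$, so $\sum_{k<j}|x_k|^2\le C|x_0|^2$ by (2). As $j\to\infty$, each $x_k$ tends to $(A_1-B_1U_1^{-1}F_1)^kx_0$. Therefore $A_1-B_1U_1^{-1}F_1$ is Schur.

*Step 2: the unobserved past.* Let $\mathcal E:=\ker C_p$. For a sequence $(e_j)_{j\le0}$ in $\mathcal E$, put
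$$\mathcal Q:=\sum_{j<0}|e_{j+1}-A_1e_j|_\Omega^2-\sum_{j\le0}|F_1e_j|^2 .$$
Suppose that the sequence is finitely supported. Use $\omega$ to steer the plant from rest through the states $e_j$ and then to $A_1e_0$, and continue as in (c). Up to and including the state $e_0$, the controller $\mathcal K$ sees zeros and applies zero. By (10) and (11), $\mathcal Q\ge c\sum_j|e_j|^2$. By density, this holds for all square-summable sequences.

The minimum of $\mathcal Q$ for given $e_0$ is thus attained, and it defines a positive definite form $\tilde Z(e_0)$ on $\mathcal E$. For any state vector $f$, define
$$|f|_Z^2:=\min_{e\in\mathcal E}\big(\tilde Z(e)+|f-A_1e|_\Omega^2\big),\tag{12}$$
and let $\Theta f$ be the minimizer. Then $Z\succ0$. Splitting off the last terms of $\mathcal Q$ gives $|e|_Z^2=\tilde Z(e)+|F_1e|^2$ on $\mathcal E$. It also shows that the minimizing sequence is $e_{-j}=\Theta^je_0$. This sequence is square-summable and $\Theta$ maps into $\mathcal E$, so $\Theta$ is Schur.

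*Step 3: the filter.* Write $\tilde Z(\cdot,\cdot)$ for the associated bilinear form. Define $J_1$, with range in $\mathcal E$, by $\tilde Z(J_1a,e)=a^{\mathrm T}F_1e$ for all $e\in\mathcal E$. Choose an invertible $U_2$ with $|U_2a|^2=|a|^2+\tilde Z(J_1a)$. Put
$$F:=U_2F_1,\quad U:=U_2U_1,\quad J:=J_1U_2^{-1},\quad A:=A_1(I+J_1F_1),\quad B:=B_1+A_1J_1U_1 .$$
Let the columns of $L$ be a $Z$-orthonormal basis of the $Z$-orthogonal complement of $\mathcal E$. Then $C_pL$ is invertible.

Write $x=s+e$, $q=Fs+Uu$, $\tilde e:=e-Jq$, and $f:=x'-As-Bu=Lr'+e'$, with $e,e'\in\mathcal E$. The definitions give
$$\begin{aligned}
|F_1x+U_1u|^2-|e|_Z^2&=|q|^2-\tilde Z(\tilde e),\\
x'-A_1x-B_1u&=f-A_1\tilde e,\\
\tilde Z(\tilde e)+|f-A_1\tilde e|_\Omega^2&=|r'|^2+|e'|_Z^2+\pi'',
\end{aligned}$$
where $\pi''$ is comparable to $|\tilde e-\Theta f|^2$ by (12). Substituting in (11) proves (a).

Next, $A-BU^{-1}F=A_1-B_1U_1^{-1}F_1$ is Schur by Step 1. For $a,b\in\mathcal E$, the optimality condition in (12) gives $a^{\mathrm T}ZA_1b=\tilde Z(\Theta a,b)$. Consequently,
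$$a^{\mathrm T}ZAb=\tilde Z(\Theta a,b+J_1F_1b)=(\Theta a)^{\mathrm T}Zb .$$
The matrix $I-L(C_pL)^{-1}C_p$ is the $Z$-orthogonal projection onto $\mathcal E$. So $A_f$ maps into $\mathcal E$, and on $\mathcal E$ it is the $Z$-adjoint of $\Theta|_{\mathcal E}$. It is therefore Schur. ∎

**Proof of Lemma 5.** (a) Take $T$ large, and run (4) with $y_k=\mathbf y_{k-T}$ and $u_k=0$ for $k\le T$. Put $r_{T+1}:=0$, $e_{T+1}:=0$, $e_0:=0$, and
$$e_k:=Jq_k+\Theta(Lr_{k+1}+e_{k+1}),\qquad k=T,\dots,1.$$
Use $\omega$ to steer the plant through $x_k:=s_k+e_k$. The samples are as required, and $\pi_1=\dots=\pi_T=0$. Since $\Theta$ is Schur, $\pi_0\to0$ as $T\to\infty$. Summing (5) gives
$$\sum_{k\le T}g_k+|x_{T+1}|_X^2=-P_1(\mathbf y)-\pi_0 .$$
Continue with the disturbance of Lemma 4(c).

Finally, approximate the whole disturbance in $\mathcal L_2$ by a bounded one. Add small bounded corrections so that its effect on the sampled states is unchanged. This changes $\|z\|$ by an arbitrarily small amount, uniformly in the inputs.

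(b) A controller with delays $\delta$ and gain less than $\gamma$ satisfies (10). It responds to the disturbance of (a) with $u_0=\dots=u_T=0$. Hence $P_1(\mathbf y)+\varepsilon\ge c\sum_j|\mathbf y_j|^2$ for every $\varepsilon>0$.

(c) Write $P_\lambda(\mathbf y)=|S\mathbf y|^2$ with $S$ linear. Let $\mathbf y^-\in\mathcal Y_\delta$ be the history one period earlier, $\mathbf y^-_j:=\mathbf y_{j-1}$. Then
$$|S\mathbf y|^2+|q_0|^2=\lambda^2\big(|S\mathbf y^-|^2+|r_0|^2\big).$$
So $(S\mathbf y^-,r_0)\mapsto(S\mathbf y,q_0)$ is a well-defined linear map of norm at most $\lambda$. Extend it by zero on the orthogonal complement of its domain to obtain $D$.

Along a history in $\mathcal Y_\delta$ with zero inputs, induction shows that $\sigma_k$ is $S$ applied to the history up to $k$, and that $q_k^\circ=q_k=Fs_k$. Thus $u_k^\circ=0$. By linearity and time invariance, $u_k^\circ$ does not depend on $y_j^i$ for $j>k-\delta_i$.

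The linear controller $u_k=u_k^\circ$ therefore has delays $\delta$. It gives $\sum_{k\le j}|q_k|^2\le\sum_{k\le j}|r_k|^2$ for all $j$. From rest, $r_0=0$ and $V_0=0$, so (5) gives $\sum_{k\le j}g_k\le0$. Hence $\gamma_\delta\le\gamma$. ∎

**Proof of Lemma 6.** Put $\Sigma_k:=|r_k|^2+|r_{k+1}|^2+|q_k|^2+\pi_k$. By Lemma 4,
$$|s_{k+1}-(A-BU^{-1}F)s_k|^2+|e_k-\Theta e_{k+1}|^2\le C\Sigma_k .$$
Both matrices are Schur, so Lyapunov equations give $Q_1,Q_2\succ0$ with
$$\begin{aligned}
|s_{k+1}|_{Q_1}^2-|s_k|_{Q_1}^2&\le-|s_k|^2+C\Sigma_k,\\
|e_k|_{Q_2}^2-|e_{k+1}|_{Q_2}^2&\le-|e_k|^2-|e_{k+1}|^2+C\Sigma_k .
\end{aligned}$$
The definition of the levels gives
$$\mu\eta_k\le\eta_{k+1}\le\max\{\eta_{\min},\ \mu\eta_k,\ |y_{k+1}|/\mu,\ |u_k|\}.$$
Hence $\eta_{k+1}^2\le\mu^2\eta_k^2+\eta_{\min}^2+C(|s_k|^2+\Sigma_k)$. Define
$$\mathcal V_k:=V_k+(1+\tfrac\kappa2)\Pi_{k-1}+(1-\tfrac\kappa4)|r_k|^2+\alpha\big(|s_k|_{Q_1}^2-|e_k|_{Q_2}^2\big)+\alpha^2\eta_k^2 .$$
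By (5) and (7), $g_k$ plus the increment of the first three terms is at most $-\frac\kappa4\Sigma_k+2\epsilon\eta_k^2$. Fix a small $\alpha\in\,]0,1[$ and put $\epsilon:=\alpha^2(1-\mu^2)/4$. Neither depends on $C_0$. Then
$$\begin{aligned}
\mathcal V_k&\ge c\big(|x_k|^2+|s_k|^2+|r_k|^2+\eta_k^2+\Pi_{k-1}\big),\\
g_k+\mathcal V_{k+1}-\mathcal V_k&\le-c\big(\Sigma_k+|s_k|^2+|e_k|^2+|e_{k+1}|^2+\eta_k^2\big)+\eta_{\min}^2 .
\end{aligned}$$
The last bracket dominates $\mathcal V_k$, because $\Pi_{k-1}\le C_0\mu^{-2}\eta_k^2$. It dominates $\|w_k\|^2$ by the form of $\pi_k$. So, for some $\rho\in\,]0,1[$,
$$g_k+\mathcal V_{k+1}-\mathcal V_k\le-\rho(\mathcal V_k+\|w_k\|^2)+\eta_{\min}^2 .\tag{13}$$
Since $\Pi_k\ge0$, (7) gives $|q_k|^2\le C\mathcal V_k$, and hence $|u_k|^2\le C\mathcal V_k$. Therefore
$$|\xi(t)|^2\le C_1(\mathcal V_k+\|w_k\|^2)\qquad\text{on }[t_k,t_{k+1}[ .\tag{14}$$
The constants $\rho$ and $C_1$ do not depend on $\eta_{\min}$. Put $v_0:=\eta_{\min}^2/\rho$, and choose $\eta_{\min}$ so that $v_0+\eta_{\min}^2\le\rho/C_1$.

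Let $W_k:=(\mathcal V_k-v_0)^+$. Then $W_0\le C|x_0|^2$, and (13) gives
$$W_{k+1}\le(1-\rho)W_k+\gamma^2\|w_k\|^2 .\tag{15}$$
This proves the bound on $\eta_k$. With (14), it also proves the decay estimate in (8).

For the gain it suffices to show that $W_{k+1}\le W_k+\gamma^2\|w_k\|^2-\|z_{\mathcal A,k}\|^2$, and to sum over $k$. If $\xi$ stays in $\mathcal A$ during period $k$, this follows from (15). Otherwise (14) gives $\rho(\mathcal V_k+\|w_k\|^2)\ge v_0+\eta_{\min}^2$. Then (13) gives
$$W_{k+1}\le\mathcal V_{k+1}\le\mathcal V_k-v_0-g_k\le W_k-g_k,$$
which suffices because $|z_{\mathcal A}|\le|z|$. ∎

**Proof of Theorem 7.** The state matrix of (4), driven by $(y,u)$, is the Schur matrix $A_f$, and $|D|<1$. Fix $\mu<1$ larger than both $|D|$ and the spectral radius of $A_f$. The impulse responses of (4) and (6) are then summable with weights $\mu^{-j}$.

Samples and earlier inputs of age $j$ are bounded by $\mu^{-j}\eta_k$. So $s_k,r_k,\sigma_k,q_k^\circ,u_k^\circ$ and $\tilde u_k$ are bounded by $C\eta_k$, with $C$ independent of $G$, $\eta_{\min}$ and $H$. The same then holds for $u_k$ and $q_k$. Below, $o(1)$ refers to $G\to\infty$ and is uniform in the solution, $k$, $\eta_{\min}$ and $H$.

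For each mechanism we exhibit $\kappa$, take $\epsilon$ from Lemma 6, and show that (7) holds for a large $G$ and some $C_0$ as long as $n_k\le k+H$. We then take $\eta_{\min}$ from Lemma 6. Finally we choose $H\le C\log_2\Lambda$ so that $\eta_{\min}\mu^{-H}$ exceeds that lemma's bound on $\eta_k$ on the range $\Lambda$.

If (7) has held before time $k$, Lemma 6 gives $n_k\le k+H$, and so (7) holds at time $k$. By induction it holds for all $k$, and (8) follows.

*(a) The registers.* Fix a sensor. Its register is nondecreasing and satisfies $k\le R_k^i\le n_k^i$. With $n:=n_k^i$, we claim that
$$R_{k+m}^i\ge[n]_{\delta_i-m},\qquad0\le m\le\delta_i .$$
For $m=0$ this is immediate from the update. For the induction step put $j:=\delta_i-m$, so that $R^-\ge[n]_{j+1}$ at time $k+m$. There is nothing to prove if $R^-\ge[n]_j$. Otherwise the current level is at least $n$, so the update uses an index $j'\ge j$. If $j'=j$, the new register is at least $[n]_j$. If $j'>j$, it is a multiple of $M_i^{j+1}$ larger than $[n]_{j+1}$, and hence larger than $n$. This proves the claim. In particular, $R_k^i\ge n_{k-\delta_i}^i$ for $k\ge\delta_i$.

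*Packet lengths.* By the last inequality, the integers in step 2 are at most $\mu^{-2G}$ in absolute value. An update with index $j$ satisfies $R_k^i-R^-\le M_i^{j+1}$. For $j<\delta_i$ this holds because $R^-\ge[n_k^i]_{j+1}$, and for $j=\delta_i$ because $n_k^i-k\le H$. The reported rank is therefore at most $M_i$, which gives the bound on $b_i$.

We also have $|\tilde u_k|\le C\eta_k(R_k)$. So the integers sent to the actuators are bounded, and $n_{k+1}^0\le R_k+C$. To describe $R_k$, with $R_{-1}:=0$, the controller first sends the bounded difference between $R':=\max\{R_{k-1},n_k^0\}$ and $R_{k-1}$. If $R_k>R'$, then $R_k=R_k^i$ for a sensor that has just updated, with some index $j$, from a value $R^-\le R'$. So $R_k$ is among the first $M_i$ multiples of $M_i^j$ above $R'$. Sending $i$, $j$ and this rank gives the bound on $b_v$.

*Condition (7).* Every sample of age less than $G$ that enters (9) is known with error at most $\mu^G\eta_k$. The older samples and the final truncation contribute $o(1)\eta_k$. Thus $|q_k-q_k^\circ|=|U(u_k-u_k^\circ)|\le o(1)\eta_k$. By (6),
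$$|\sigma_k|^2-|\sigma_{k-1}|^2\le\lambda^2|r_k|^2-|q_k|^2+o(1)\eta_k^2 .$$
For large $G$ this gives (7), with $\Pi_k:=|\sigma_k|^2$ and $\kappa:=1-\lambda^2$.

*(b) Packet lengths and parameters.* Apart from its residue, a sensor packet has bounded length. Apart from $n_k^*-k\le H$, so has an actuator packet, because $|\tilde u_k|\le C\eta_k(n_k^*)$. This gives the bounds on $b_i$ and $b_v$. Decoding is correct because any $N$ moduli have product at least $H+1$.

There are finitely many $\delta$ with $\nu(\delta)<N$. By Lemma 5(b), there is $\kappa\in\,]0,1[$ such that
$$\sum_{j\le0}\big((1-\kappa)|r_j|^2-|q_j|^2\big)\ge0\quad\text{on each of these spaces }\mathcal Y_\delta.\tag{16}$$

The reference level is nondecreasing and satisfies $n_k^0\le\bar n_k\le n_k$. Every integer within $G$ of a $G$-supported integer is $2G$-supported. Call $k$ *regular* if $n_k$ is $G$-supported, and *blind* otherwise.

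*Regular times.* Here $n_k^*=n_k$, and every undecoded sensor has a level below $n_k-G$. As in (a), $|u_k-u_k^\circ|\le o(1)\eta_k$, that is, $|q_k|\le o(1)\eta_k$. So (7) holds with $\Pi_k:=0$. Note also that $\bar n_{k+1}\ge n_k$.

*Blind times.* Here $\bar n_k<n_k-G$, so $n_k$ is the level of a sensor. If $n_k^*$ is $G$-supported, then $n_k^*<n_k-G$. Indeed, otherwise that sensor would be decoded, giving $n_k^*=n_k$ and making $k$ regular. If $n_k^*$ is not $G$-supported, then $u_k=0$. In both cases, using also $n_k^0\le\bar n_k$,
$$|u_j|\le C\mu^{G+j-k}\eta_k\qquad\text{for all }j\le k.\tag{17}$$

Let $\delta_i$ be the number of times $j\ge0$ with $k-N<j\le k$ and $n_j^i\ge n_k-G$. These are the last $\delta_i$ times, because the levels are nondecreasing. Those before $k$ supply $(\delta_i-1)^+$ recent residues within $G$ of $n_k$. As $k$ is blind, $\nu(\delta)<N$. In particular $\delta_i<N$, and hence
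$$n_j^i<n_k-G\quad\text{and}\quad|y_j^i|\le\mu^{G+j-k}\eta_k\qquad\text{for }0\le j\le k-\delta_i.\tag{18}$$

Define $\Pi_k$ by taking equality in the second part of (7). Let $k_0$ be the start of the current run of blind times, and put $k_1:=\max\{k_0,k-N+1\}$. Then
$$\Pi_k=\Pi_{k_1-1}+\sum_{j=k_1}^k\big((1-\kappa)|r_j|^2-|q_j|^2+\epsilon\eta_j^2\big).\tag{19}$$

Keep the samples $y_j^i$ with $j>k-\delta_i$, and replace all other samples and all inputs by zero. After a shift, this is a history in $\mathcal Y_\delta$. It is supported in $[k_1,k]$, because for $k_0>0$ we have $n_{k_0-1}\le\bar n_{k_0}\le\bar n_k<n_k-G$.

By (17) and (18), this replacement changes $r_j$ and $q_j$, $k_1\le j\le k$, by at most $C\mu^G\eta_k$. These vectors are themselves bounded by $C\eta_k$. By (16), the sum in (19) is therefore at least $(\epsilon-C\mu^G)\eta_k^2$, which is nonnegative for large $G$. Hence $\Pi_k\ge0$ by induction.

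The same sum is at most $C_2\eta_k^2$ for a constant $C_2$. If $k_1=k_0$, then $\Pi_{k_1-1}=0$. Otherwise $k_1-1=k-N$, and (18) together with $n_k^0<n_k-G$ gives $\eta_{k-N}\le\mu^{G-N}\eta_k\le\eta_k/2$ for large $G$. By induction, $\Pi_k\le2C_2\eta_k^2$. This completes (7). ∎

**Proof of Theorem 8.** We may assume that $\Lambda$ is large. By Lemma 5(c), $P_1(\mathbf y)<0$ for some $\mathbf y\in\mathcal Y_\delta$. Normalize its largest entry to have absolute value one.

Lemma 5(a) gives $T<T'$, a bounded disturbance $\bar w$, and samples $\bar y=(\bar y_0,\dots,\bar y_T)$ with $\bar y_k^i=0$ for $k\le T-\delta_i$. In this proof $x_0=0$, disturbances vanish after $t_{T'}$, and norms are taken on $[0,t_{T'}]$. For some $c_0>0$, the disturbance $\bar w$ gives
$$\|z\|\ge\gamma\|\bar w\|+c_0\qquad\text{whenever }u_0=\dots=u_T=0.\tag{20}$$
Since $z$ is bounded on $\mathcal A$, the implementation satisfies
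$$\|z\|\le\gamma\|w\|+C\qquad\text{whenever }\|w\|_{\mathcal L_\infty}\le\Lambda.\tag{21}$$

Feed the implementation any list of samples $y=(y_0,\dots,y_T)$ with $y_0=0$. Let $m(y):=\max_{k\le T}|u_k|_\infty$ be the size of its response.

*Small samples give small inputs.* If all entries of $y$ are bounded by $a$, with $1\le a\le c\Lambda$, then $m(y)\le C_1a$. To see this, suppose that $u_0,\dots,u_{k-1}$ are bounded by $Ca$. By Assumption 1, a disturbance bounded by $Ca$ and supported in $[0,t_k]$ produces $y_0,\dots,y_k$ in closed loop. Then (21) and (2) give $|u_k|\le Ca$, with a larger constant. There are only $T+1$ such steps.

*The samples $a\bar y$ force a large input.* There is $c_1>0$ such that $m(a\bar y)>c_1a$ for $C\le a\le c\Lambda$. Suppose instead that the response $u_0,\dots,u_T$ is bounded by $c_1a$. Choose $w'$, bounded by $Cc_1a$, that cancels the effect of each of these inputs on the next sampled state. Under $w=a\bar w+w'$, the closed loop produces exactly the samples $a\bar y$ and this response. By linearity and (20), whatever the later inputs are,
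$$\|z\|-\gamma\|w\|\ge a(c_0-Cc_1).$$
For small $c_1$ and large $a$, this contradicts (21).

Let $\mathcal S$ be a maximal geometric progression in $[C,c\Lambda]$ with ratio $\max\{2,C_1/c_1\}$. Then $\#\mathcal S\ge c\log_2\Lambda$. For $a'<a$ in $\mathcal S$, the two estimates give
$$m(y)<m(a\bar y)\qquad\text{whenever all entries of }y\text{ are bounded by }a'.\tag{22}$$

(a) For $a\in\mathcal S$, let the *record* of sensor $i$ be its packets up to time $T$ under the samples $a\bar y$. Only the last $\delta_i$ of them depend on $a$, so there are at most $2^{\delta_ib_i}$ records. Call $a$ *first for $i$* if no smaller element of $\mathcal S$ gives sensor $i$ the same record.

Suppose that some $a$ is first for no sensor. For each $i$ choose $a_i<a$ in $\mathcal S$ with the same record, and feed sensor $i$ the samples $a_i\bar y^i$. The controller receives the same packets as under $a\bar y$, so the response is the same. This contradicts (22). Hence $\#\mathcal S\le\sum_i2^{\delta_ib_i}$, which proves (a).

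(b) Put $b:=\max_ib_i$. Now let the record of sensor $i$ consist of the packets of all sensors before time $T$, together with its own packet at time $T$. A sensor that has seen only zeros sends a packet determined by the earlier packets. So at most $\sum_j(\delta_j-1)^+$ of the packets before time $T$ are free, and each sensor has at most $2^{b\nu(\delta)}$ records.

If $a$ is first for no sensor, choose the $a_i$ as before and feed sensor $i$ the samples $a_i\bar y^i$. By induction on time, this sensor sees the same own samples and the same earlier packets as under $a_i\bar y$. So it sends the same packets as in that run, and up to time $T$ these equal its packets under $a\bar y$. Again (22) is contradicted. Thus $\#\mathcal S\le p\,2^{b\nu(\delta)}$.

(c) Up to time $T-\max_i\delta_i$ all samples are zero, so the actuator packets do not depend on $a$. Each actuator therefore has at most $2^{b_v\max_i\delta_i}$ input sequences up to time $T$. By (22), the numbers $m(a\bar y)$, $a\in\mathcal S$, are distinct. Each is the peak of one such sequence of one actuator. Hence $\#\mathcal S\le n_v2^{b_v\max_i\delta_i}$. ∎

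**Proof of Corollary 9.** By hypothesis, $\gamma_\delta\le\gamma$ implies $\gamma_\delta<\gamma$. For the upper bounds, apply Theorem 7(a) with all $\delta_i=d(\gamma)-1$, and Theorem 7(b) with $N=N(\gamma)$. For the lower bounds, apply Theorem 8 to the minimizers in (3). ∎
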